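\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Sm}{\mathrm{S}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Scalar impulses as controls]{Scalar Impulses as Controls for Neutral Integro-Differential Equations with Fading Memory}
\author{Claude}
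\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a parabolic neutral integro-differential equation can be steered, without any additive control, by impulses that only multiply the state by positive numbers. Without memory, such impulses merely rescale the solution. We work in a Hilbert space and assume that the memory kernel is Lipschitz at time zero and equals $-\Sm$ there, where $\Sm$ is symmetric and coercive, with compact resolvent and at least one simple eigenvalue. For analytic kernels, the system is approximately controllable from every nonzero state if and only if its resolvent family has no nontrivial closed invariant subspace. The propagators are then strongly dense in the space of all bounded operators. We also give a sufficient condition that needs no analyticity. The time may be arbitrarily short, bounded nonlinear terms are allowed, and the impulses may be replaced by a smooth reaction rate independent of position. For heat conduction with flux memory, under two explicit conditions on the kernels at time zero, a generic small inhomogeneity gives controllability, and on an interval we determine exactly which inhomogeneities do.
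\end{abstract}

\keywords{Approximate controllability; bilinear control; neutral systems; impulsive systems; resolvent family}
\subjclass[2020]{93B05, 93C27, 45K05, 34K40}
\maketitle

\section{\textbf{Introduction}}

In a conductor with fading memory, the stored energy and the heat flux depend on earlier temperatures. The theories of Gurtin and Pipkin \cite{GP} and Nunziato \cite{Nu} lead, when the flux also has an instantaneous part, to the equation
\begin{equation}\label{heat}
\frac{\partial}{\partial t}\Big[x(t,\zeta)+q(\zeta)\int_{-\infty}^t k_1(t-s)x(s,\zeta)\dd s\Big]
=c\Delta x(t,\zeta)+\int_{-\infty}^t k_2(t-s)\Delta x(s,\zeta)\dd s .
\end{equation}
Lunardi \cite{Lu} studied the homogeneous case $q\equiv1$. Resolvent families for abstract equations of this kind were constructed by Dos Santos, Henr\'iquez and Hern\'andez \cite{DHH}, and Arora and Nandakumaran \cite{AN} applied them to control problems.

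Gupta and Dabas \cite{GD} considered such equations with a distributed control $\mathrm Bu$ and jumps $x(t_k^+)-x(t_k)=\mathrm D_kx(t_k)+\mathrm E_kv_k$. There the steering is done by $u$ and $v_k$. The operators $\mathrm D_k$ are given, and in the application they are multiples of the identity. We ask what such scalar jump operators can do by themselves. Thus we take $\mathrm B=\mathrm E_k=0$ and study, on $J=[0,b]$, the system
\begin{equation}\label{P}
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\Big[x(t)+\int_{-\infty}^t\mathrm G(t-s)x(s)\dd s\Big]
&=\A x(t)+\int_{-\infty}^t\mathrm N(t-s)x(s)\dd s+f(t,x_t),\quad t\ne t_k,\\
x(t_k^+)&=(1+d_k)\,x(t_k),\qquad k=1,\dots,m,\\
x_0&=\psi .
\end{aligned}
\end{equation}
Here $x_t(\theta)=x(t+\theta)$ for $\theta\le0$. The only controls are the instants $0<t_1<\dots<t_m<b$ and the real numbers $d_k>-1$. If $\mathrm G$, $\mathrm N$ and $f$ vanish, the states reachable at time $b$ lie on a half-line.

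Work on the control of heat equations with memory has concentrated on additive controls. Approximate controllability holds for large classes of kernels \cite{BI,HP}, while memory obstructs null controllability \cite{GI,HP}; see the survey \cite{CCEM}. Observation at finitely many instants is studied in \cite{MWZ}.

For multiplicative control of heat equations without memory, the maximum principle restricts the targets \cite{Kh,CFK}. Duca, Pozzoli and Urbani \cite{DPU} obtain small-time approximate controllability on the $d$-dimensional torus between states of the same sign, using at least $2d+1$ control potentials. The earlier result closest in spirit to ours is that of Ball, Marsden and Slemrod \cite{BMS}. They steer a string or a rod approximately, in sufficiently long time, by a coefficient that depends only on time, starting from data in which every mode is present. Recent results on bilinear wave equations \cite{Po,BPP} use control potentials that vary in space. We know of no earlier result in which a spatially uniform multiplier steers a diffusion to arbitrary targets.

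We show that memory makes this possible. Our main assumption is that the kernel $\mathrm N-\mathrm G'$ is Lipschitz at $t=0$ and equals $-\Sm$ there, with $\Sm$ symmetric and coercive. In \eqref{heat}, $\Sm=-k_2(0)\Delta+k_1'(0)q$. Under this assumption, and in the Hilbert setting of Section \ref{pre}, we prove the following.
\begin{enumerate}
\item Every bounded function of $\Sm$ is a strong limit of propagators of arbitrarily short duration (Theorem \ref{diag}).
\item Suppose that $\Sm$ has a simple eigenvalue. If no nontrivial closed subspace is invariant under both $\Sm$ and $\A-\mathrm G(0)$, in a sense made precise below, then the propagators at time $b$ are strongly dense in the space of all bounded operators. For analytic kernels, irreducibility of the resolvent family is necessary and sufficient (Theorem \ref{main}).
\item Every state that the linear system reaches approximately is also reached approximately in the presence of a bounded nonlinearity and an integrable history term. Equally spaced impulses of size $O(1/m)$ suffice, and so does a smooth bilinear control $p(t)x$ (Theorem \ref{semi}).
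\end{enumerate}
Section \ref{app} turns these statements into explicit criteria for \eqref{heat}.

The proof uses two effects of the impulses on the memory. A large amplification makes the past negligible. A rapid alternation of amplifications and attenuations strengthens the memory term, so that for a short time the system behaves like a wave equation. The tools around these two observations are classical: relaxation by rapid switching, and saturation in the sense of Jurdjevic and Kupka \cite{JK}. We borrow from Beauchard and Pozzoli \cite{BP} the practice of working with a closed semigroup of operators attainable in small time.

\section{\textbf{Preliminaries}}\label{pre}

Let $\V\subset\X\subset\V^*$ be real, separable, infinite-dimensional Hilbert spaces with dense and compact embeddings. We write $\|\cdot\|$ for the norm of $\X$, and $\langle\cdot,\cdot\rangle$ for both its inner product and the duality between $\V^*$ and $\V$. Throughout,
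\[
\A\in\cL(\V;\V^*),\qquad \mathrm G\in W^{1,1}(J;\cL(\X)),\qquad \mathrm N\in L^1(J;\cL(\V;\V^*)).
\]
We put $\A_0=\A-\mathrm G(0)$ and $\M=\mathrm N-\mathrm G'$, and suppose that for some $\nu>0$ and $\omega\ge0$,
\[
\langle-\A_0v,v\rangle\ge\nu\|v\|_\V^2-\omega\|v\|^2,\qquad v\in\V .
\]
Then $\A_0$ generates an analytic semigroup $e^{t\A_0}$ on $\X$. Let $*$ denote convolution over $[0,t]$. When $f=0$ and the history vanishes for $t<0$, system \eqref{P} becomes
\begin{equation}\label{LP}
x'=\A_0x+\M*x\quad(t\ne t_k),\qquad x(t_k^+)=(1+d_k)x(t_k),\qquad x(0)=\xi .
\end{equation}
We call the map $\xi\mapsto x(b)$ a \emph{propagator}.

\subsection{Resolvent family and mild solutions}

For $0<\tau\le b$, let
\[
\W_\tau=C([0,\tau];\X)\cap L^2(0,\tau;\V),\qquad \mathbb F_\tau=L^1(0,\tau;\X)+L^2(0,\tau;\V^*).
\]
By Lions' theorem \cite[Chapter 3]{LM} and the energy identity, the problem $u'=\A_0u+g$, $u(0)=\xi$ has a unique solution in $\W_\tau$, which depends boundedly on $(\xi,g)\in\X\times\mathbb F_\tau$. We write $u=\cT g$ when $\xi=0$. For $\alpha,\beta\in L^\infty(0,\tau)$ we consider
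\begin{equation}\label{rel}
y'=\A_0y+K_{\alpha,\beta}\,y+g,\qquad y(0)=\xi,\qquad\text{where }K_{\alpha,\beta}\,y=\alpha\,\big(\M*(\beta y)\big).
\end{equation}

\begin{lem}\label{wp}
\begin{enumerate}
\item[(i)] Problem \eqref{rel} has a unique solution $y\in\W_\tau$, and $\|y\|_{\W_\tau}\le C(\|\xi\|+\|g\|_{\mathbb F_\tau})$. The constant is uniform for $\tau\le b$ and for $\alpha,\beta$ in a bounded subset of $L^\infty$.
\item[(ii)] Write $y(t)=Y_{\alpha,\beta}(t)\xi$ when $g=0$. If $\alpha_i\to\alpha$ and $\beta_i\to\beta$ weakly$^*$ in $L^\infty(0,\tau)$, then $Y_{\alpha_i,\beta_i}(\tau)\to Y_{\alpha,\beta}(\tau)$ strongly.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Weight the norms of $L^2(0,\tau;\V)$ and $L^2(0,\tau;\V^*)$ by $e^{-rt}$, with $r\ge\omega$. Between these spaces, $\|\cT\|\le1/\nu$ by the energy identity, and
\[
\|K_{\alpha,\beta}\|\le\|\alpha\|_\infty\|\beta\|_\infty\int_0^be^{-rt}\|\M(t)\|\dd t
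\]
by Young's inequality. Hence $\cT K_{\alpha,\beta}$ is a contraction for large $r$, and (i) follows.

(ii) Let $y_i$ and $y$ be the solutions starting from $\xi$. Put $g_0=\M*(\beta y)$ and $u_i=\cT((\alpha_i-\alpha)g_0)$. We claim that $u_i\to0$ in $\W_\tau$. By linearity and density, it suffices to check this for $g_0(t)=\phi(t)v$ with $\phi\in L^2(0,\tau)$ and $v\in\V$. In that case $u_i=a_iv+\cT(a_i\A_0v)$, where $a_i(t)=\int_0^t(\alpha_i-\alpha)\phi\dd s\to0$ uniformly. This proves the claim.

The function $y_i-y-u_i$ solves \eqref{rel} with coefficients $\alpha_i,\beta_i$, zero initial value and source
\[
\alpha_i\,\big(\M*((\beta_i-\beta)y)\big)+K_{\alpha_i,\beta_i}u_i .
\]
The first term tends to zero in $\V^*$ for almost every $t$, and it is dominated by $C\,\|\M\|*\|y\|_\V\in L^2(0,\tau)$. So the source tends to zero in $L^2(0,\tau;\V^*)$, and (i) applies.
\end{proof}

The \emph{resolvent family} of the equation is $\R(t)=Y_{1,1}(t)$. The history enters \eqref{P} through the function
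\[
f_\psi(t)=-\frac{\mathrm d}{\mathrm dt}\int_{-\infty}^0\mathrm G(t-s)\psi(s)\dd s+\int_{-\infty}^0\mathrm N(t-s)\psi(s)\dd s .
\]
We only consider histories for which $\psi(0)\in\X$ and $f_\psi$ is a well-defined element of $L^1(J;\X)$. Let $\mathcal{PC}(J;\X)$ be the space of functions that are continuous off the $t_k$, and left continuous with right limits at the $t_k$. It carries the supremum norm.

\begin{definition}
A \emph{mild solution} of \eqref{P} is a function $x\in\mathcal{PC}(J;\X)$, extended by $\psi$ to negative times, such that
\begin{equation}\label{mild}
x(t)=\R(t)\psi(0)+\int_0^t\R(t-s)F(s)\dd s+\sum_{t_k<t}d_k\,\R(t-t_k)x(t_k),\qquad t\in J,
\end{equation}
where $F(s)=f(s,x_s)+f_\psi(s)$.
\end{definition}

By superposition, \eqref{mild} solves $x'=\A_0x+\M*x+F$ off the $t_k$ and has the prescribed jumps. Put
\begin{equation}\label{gauge}
\sigma(t)=\prod_{t_k<t}(1+d_k),\qquad x=\sigma y .
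\end{equation}
Then $y$ has no jumps, and it is the solution of \eqref{rel} with $\alpha=1/\sigma$, $\beta=\sigma$, $g=F/\sigma$ and $\xi=\psi(0)$.

\begin{rem}
The definition in \cite{GD} restarts the resolvent family at each $t_k$. It agrees with \eqref{mild} when $\R$ is a semigroup, but in general it omits the memory of $[0,t_k]$ that is present in the differential equation. The distinction matters here, because scalar jumps factor out of the restarted formula for the linear system.
\end{rem}

\subsection{Attainable operators}

A \emph{profile} is a positive measurable function $\sigma$ such that $\sigma$ and $1/\sigma$ are bounded. We abbreviate $K_\sigma=K_{1/\sigma,\sigma}$ and $Y_\sigma=Y_{1/\sigma,\sigma}$. Neither changes when $\sigma$ is multiplied by a constant. All closures in $\cL(\X)$ are taken in the strong operator topology. Define
\[
\cP_\tau=\overline{\{\kappa Y_\sigma(\tau):\ \kappa>0,\ \sigma\text{ a profile}\}},\qquad
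\mathcal Q_\tau=\overline{\bigcup_{0<t\le\tau}\cP_t},\qquad
\cS=\bigcap_{0<\tau\le b}\mathcal Q_\tau .
\]

\begin{lem}\label{calc}
\begin{enumerate}
\item[(i)] $\cP_b$ is the closure of the set of propagators of \eqref{LP}.
\item[(ii)] If $\alpha,\beta$ are positive step functions with $\alpha\beta\ge1$, then $Y_{\alpha,\beta}(\tau)\in\cP_\tau$.
\item[(iii)] $\cP_{\tau_2}\cP_{\tau_1}\subset\cP_{\tau_1+\tau_2}$ whenever $\tau_1+\tau_2\le b$.
\item[(iv)] $\cS$ is a closed semigroup that contains the positive multiples of $\I$. Moreover, $\cS\,\R(s)\,\cS\subset\mathcal Q_{2s}$ for $0<2s\le b$, and $e^{b\A_0}\cS\subset\cP_b$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{gauge}, the propagators are the operators $\sigma(b)Y_\sigma(b)$, where $\sigma$ is a positive, left continuous step function equal to $1$ near $0$. Any profile is an almost everywhere limit of such functions, uniformly bounded above and below, and we may make them equal to $\kappa$ near $b$. Apply Lemma \ref{wp}(ii).

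(ii) Define the step function $L\ge1$ by $(L+L^{-1})/2=\sqrt{\alpha\beta}$. Let $\sigma_i$ equal $L\sqrt{\beta/\alpha}$ and $L^{-1}\sqrt{\beta/\alpha}$ alternately on consecutive intervals of length $1/i$. Then $\sigma_i\to\beta$ and $1/\sigma_i\to\alpha$ weakly$^*$, and Lemma \ref{wp}(ii) applies.

(iii) Given profiles $\sigma_1,\sigma_2$ and a number $L>0$, let $\sigma=\sigma_1$ on $[0,\tau_1]$ and $\sigma=L\sigma_2(\cdot-\tau_1)$ afterwards. The function $t\mapsto Y_\sigma(\tau_1+t)\xi$ solves the equation of the profile $\sigma_2$, with initial value $Y_{\sigma_1}(\tau_1)\xi$ and source
\[
\frac1{L\sigma_2(t)}\int_0^{\tau_1}\M(\tau_1+t-s)\,\sigma_1(s)Y_{\sigma_1}(s)\xi\dd s .
\]
This source is $O(\|\xi\|/L)$ in $L^2(0,\tau_2;\V^*)$. Hence $Y_\sigma(\tau_1+\tau_2)\to Y_{\sigma_2}(\tau_2)Y_{\sigma_1}(\tau_1)$ as $L\to\infty$. The inclusion passes to closures because multiplication is separately strongly continuous.

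(iv) By (iii), $\mathcal Q_{\tau_2}\mathcal Q_{\tau_1}\subset\mathcal Q_{\tau_1+\tau_2}$. Since $\R(s)\in\cP_s$ and $\R(s)\to\I$ as $s\to0$, all assertions but the last follow.

For $\sigma(t)=e^{rt}$, the operator $K_\sigma$ is convolution with $e^{-rt}\M(t)$, so its norm tends to zero as $r\to\infty$. Thus $e^{\tau\A_0}\in\cP_\tau$. Given $Z\in\cS$ and finitely many vectors, choose $s_i\to0$ and $U_i\in\cP_{s_i}$ such that $U_i\to Z$ on these vectors. Then the operators $e^{(b-s_i)\A_0}U_i\in\cP_b$ tend to $e^{b\A_0}Z$ on the same vectors.
\end{proof}

\subsection{Controllability of the linear system}

We use the following hypotheses.
\begin{enumerate}
\item[(H1)] There are a symmetric operator $\Sm\in\cL(\V;\V^*)$ and constants $\nu_0,\ell>0$ such that $\langle\Sm v,v\rangle\ge\nu_0\|v\|_\V^2$ for $v\in\V$, and $\|\M(t)+\Sm\|_{\cL(\V;\V^*)}\le\ell t$ for $t\in J$.
\item[(H2)] At least one eigenvalue of $\Sm$ is simple.
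\end{enumerate}
Under (H1), $\Sm$ defines a self-adjoint operator in $\X$ with compact resolvent. Let $0<\lambda_1<\lambda_2<\cdots$ be its distinct eigenvalues and $P_j$ its eigenprojections. Put $\Pi_n=P_1+\dots+P_n$ and $\Lambda=\Sm^{1/2}$.

\begin{lem}\label{wave}
Assume \textup{(H1)}. Then $\I-a\sin^2(\theta\Lambda)\in\cS$ for all $\theta>0$ and $a>1$.
\end{lem}

\begin{proof}
Let $\varrho=1$ on $[0,\theta]$ and $\varrho=1/(a-1)$ on $(\theta,2\theta]$. For small $\epsilon\in(0,1)$, put
\[
\alpha(t)=\frac1{\epsilon\varrho(t/\epsilon)},\qquad\beta(t)=\frac{\varrho(t/\epsilon)}{\epsilon},\qquad U_\epsilon=Y_{\alpha,\beta}(2\theta\epsilon).
\]
By Lemma \ref{calc}(ii), $U_\epsilon\in\cP_{2\theta\epsilon}$. It suffices to prove that $U_\epsilon\to\I-a\sin^2(\theta\Lambda)$ strongly as $\epsilon\to0$.

The function $z(s)=Y_{\alpha,\beta}(\epsilon s)\xi$, $0\le s\le2\theta$, satisfies
\begin{equation}\label{scaled}
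z'=-\varrho^{-1}\Sm w+\epsilon\,(\A_0z+E_\epsilon z+g),\qquad w'=\varrho z,\qquad w(0)=0,
\end{equation}
with $g=0$ and
\[
(E_\epsilon z)(s)=\frac1{\epsilon\varrho(s)}\int_0^s\big[\M(\epsilon(s-r))+\Sm\big]\varrho(r)z(r)\dd r .
\]
By (H1), $\|(E_\epsilon z)(s)\|_{\V^*}^2\le C\int_0^s\|z\|_\V^2\dd r$. In this proof, $C$ does not depend on $\epsilon$.

For a solution of \eqref{scaled} with arbitrary $g\in L^2(0,2\theta;\V^*)$, set
\[
\mathcal E(s)=\|z(s)\|^2+\varrho(s)^{-2}\langle\Sm w(s),w(s)\rangle+\epsilon\nu\int_0^s\|z\|_\V^2\dd r .
\]
On each of the two subintervals, the terms of $\mathcal E'$ that contain $\Sm$ cancel. Hence
\begin{align*}
\mathcal E'&=2\epsilon\langle\A_0z+E_\epsilon z+g,z\rangle+\epsilon\nu\|z\|_\V^2\\
&\le2\epsilon\omega\|z\|^2+\frac\epsilon\nu\|E_\epsilon z+g\|_{\V^*}^2
\le C\mathcal E+C\epsilon\|g\|_{\V^*}^2 .
\end{align*}
Also $\mathcal E(\theta^+)\le C\mathcal E(\theta)$. Gronwall's inequality gives
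\begin{equation}\label{energy}
\|z(2\theta)\|^2\le C\Big(\|z(0)\|^2+\epsilon\int_0^{2\theta}\|g\|_{\V^*}^2\dd s\Big).
\end{equation}
In particular, the operators $U_\epsilon$ are uniformly bounded.

Now let $\xi\in\Pi_n\X$, and let $(\bar z,\bar w)$ solve $\bar z'=-\varrho^{-1}\Sm\bar w$, $\bar w'=\varrho\bar z$ in $\Pi_n\X$, with initial value $(\xi,0)$. Then $\bar z(\theta)=\cos(\theta\Lambda)\xi$ and $\bar w(\theta)=\Lambda^{-1}\sin(\theta\Lambda)\xi$. Therefore
\[
\bar z(2\theta)=\cos^2(\theta\Lambda)\xi-(a-1)\sin^2(\theta\Lambda)\xi=\xi-a\sin^2(\theta\Lambda)\xi .
\]
The pair $(z-\bar z,w-\bar w)$ solves \eqref{scaled} with zero initial value and with $g=\A_0\bar z+E_\epsilon\bar z$, which is bounded independently of $\epsilon$. By \eqref{energy}, $\|U_\epsilon\xi-\bar z(2\theta)\|=O(\sqrt\epsilon)$. Such vectors $\xi$ are dense in $\X$, so the lemma follows.
\end{proof}

\begin{thm}\label{diag}
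Assume \textup{(H1)}. Then $\sum_jh_jP_j\in\cS$ for every bounded real sequence $(h_j)$.
\end{thm}

\begin{proof}
Lemma \ref{wave} with $a=2$ gives $\cos(\theta\Lambda)\in\cS$ for every $\theta>0$. For $r>0$, the contractions $\cos^i(\sqrt{2r/i}\,\Lambda)$ converge strongly to $e^{-r\Sm}$ as $i\to\infty$. Hence $e^{-r\Sm}\in\cS$.

Since $\cS$ is closed, it suffices to treat $\sum_{j\le n}h_jP_j$. Fix $\theta>0$ with $\theta\sqrt{\lambda_n}<\pi/2$. The numbers $z_j=\sin^2(\theta\sqrt{\lambda_j})$, $j\le n$, are distinct and lie in $(0,1)$. Let $L_r$ be the polynomial of degree less than $n$ such that
\[
L_r(z_j)=h_je^{-r(\lambda_n-\lambda_j)},\qquad j\le n .
\]
Its coefficients are bounded uniformly in $r>0$. We can therefore fix $\eta>0$ so small that, for all $r>0$, the polynomial
\[
\pi_r(z)=\prod_{j\le n}\Big(1-\frac z{z_j}\Big)+\eta L_r(z)
\]
has $n$ roots in $(0,1)$ and satisfies $\pi_r(0)>0$. Then $\pi_r$ is a positive multiple of a product of factors $1-az$ with $a>1$. By Lemma \ref{wave},
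\[
Z_r=\eta^{-1}e^{r\lambda_n}\,\pi_r\big(\sin^2(\theta\Lambda)\big)\,e^{-r\Sm}\in\cS .
\]
We have $Z_rP_j=h_jP_j$ for $j\le n$, and $\|Z_r(\I-\Pi_n)\|\le C\eta^{-1}e^{-r(\lambda_{n+1}-\lambda_n)}$ with $C$ independent of $r$. Let $r\to\infty$.
\end{proof}

A family of bounded operators on $\X$ is \emph{irreducible} if $\{0\}$ and $\X$ are its only common closed invariant subspaces. The operators $P_j\A_0P_k$ below are well defined because the eigenvectors of $\Sm$ lie in $\V$.

\begin{thm}\label{main}
Assume \textup{(H1)} and \textup{(H2)}, and consider the following statements.
\begin{enumerate}
\item[(i)] The propagators of \eqref{LP} are strongly dense in $\cL(\X)$.
\item[(ii)] For every $\xi\ne0$, the final states $x(b)$ of \eqref{LP} are dense in $\X$.
\item[(iii)] The resolvent family $\{\R(t):t\in J\}$ is irreducible.
\item[(iv)] The family $\{P_j,\ P_j\A_0P_k:\ j,k\ge1\}$ is irreducible.
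\end{enumerate}
Then \textup{(iv)}$\Rightarrow$\textup{(i)}$\Rightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)}. If $\M:[0,b]\to\cL(\V;\V^*)$ is real analytic up to the endpoints, then \textup{(i)}, \textup{(ii)} and \textup{(iii)} are equivalent.
\end{thm}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is clear. By \eqref{mild}, a solution of \eqref{LP} that starts in an invariant subspace of $\R$ stays in it, so (ii)$\Rightarrow$(iii). For the remaining implications, consider the finite-dimensional spaces
\[
\mathcal M_{jk}=\bigcap_{0<\tau\le b}\operatorname{span}\{P_j\R(t)P_k:\ 0\le t\le\tau\},
\]
and let $\mathcal M$ be their union. Note that $P_j\in\mathcal M_{jj}$.

\medskip\noindent
\textbf{Step 1:} \emph{$\mathcal M$ is irreducible if \textup{(iv)} holds, or if $\M$ is analytic and \textup{(iii)} holds.}

Let $\xi\in\V$ and $u(t)=\R(t)\xi-\xi$. Then $u$ solves \eqref{rel} with $\alpha=\beta=1$, zero initial value and a source that is bounded in $\V^*$. So $\|u\|_{\W_t}^2\le Ct$. It follows that $t^{-1}\int_0^tu\dd s$ is bounded in $\V$ and tends to zero in $\X$ as $t\to0$. Hence it tends to zero weakly in $\V$. Integrating the equation, we get
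\[
\frac{u(t)}t=\A_0\xi+\A_0\Big(\frac1t\int_0^tu\dd s\Big)+O\big(\|\M\|_{L^1(0,t)}\big)\rightharpoonup\A_0\xi\quad\text{in }\V^* .
\]
Thus $P_j\A_0P_k\in\mathcal M_{jk}$, which settles the first case.

Let $\M$ be analytic. For $t\in(0,b)$, the function $z(s)=\R(ts)\xi$ solves
\[
z'(s)-t\A_0z(s)-t^2\int_0^s\M(t(s-r))z(r)\dd r=0,\qquad z(0)=\xi .
\]
By Lemma \ref{wp}, the two left-hand sides define an isomorphism from $H^1(0,1;\V^*)\cap L^2(0,1;\V)$ onto $L^2(0,1;\V^*)\times\X$. It depends analytically on $t$, and so does its inverse. Therefore $\R$ is analytic on $(0,b)$, and $P_j\R(t)P_k\in\mathcal M_{jk}$ for all $t\in J$. A closed subspace invariant under $\mathcal M$ is then invariant under every $\Pi_n\R(t)\Pi_n$, and hence under $\R(t)$. This settles the second case.

From now on, suppose that $\mathcal M$ is irreducible. Let $e$ be a unit eigenvector for a simple eigenvalue of $\Sm$, and write $(v\otimes u)\xi=\langle\xi,u\rangle v$. Thus $e\otimes e$ is one of the $P_j$.

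\medskip\noindent
\textbf{Step 2:} \emph{An invariant subspace in finite dimensions.}

Fix $n$ such that $e\in\X_n:=\Pi_n\X$, and put
\[
R(t)=\Pi_n\R(t)|_{\X_n},\qquad \cS_n=\{Z\in\cL(\X_n):\ Z\Pi_n\in\cS\}.
\]
In this step, $\I$ is the identity of $\X_n$. By Theorem \ref{diag} and Lemma \ref{calc}(iv), the following hold.
\begin{enumerate}
\item[(a)] $\cS_n$ is a closed semigroup containing every $\sum_{j\le n}h_jP_j$, and $R(t)\to\I$ as $t\to0$.
\item[(b)] If $Z_i,Z_i'\in\cS_n$, $s_i\to0^+$ and $Z_iR(s_i)Z_i'\to Z$, then $Z\in\cS_n$.
\end{enumerate}
Let
\[
\mathcal V_n=\{v\in\X_n:\ v\perp e,\ \I+v\otimes e\in\cS_n\}.
\]
This set contains $0$ and is closed under addition. If $\Phi=\sum_{j\le n}h_jP_j$ is invertible and $\Phi e=e$, then $\Phi(\I+v\otimes e)\Phi^{-1}=\I+(\Phi v)\otimes e$. Hence $\mathcal V_n$ is a linear subspace invariant under the $P_j$. The same is true of $H_n=\mathbb Re\oplus\mathcal V_n$.

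We claim that $R(t)H_n\subset H_n$ for all small $t$. The argument is modelled on the usual proof of the closed subgroup theorem. Since $H_n$ is spanned by finitely many vectors $e+v$ with $v\in\mathcal V_n$, failure of the claim gives one such $v$ and a sequence $s_i\to0^+$ with
\[
R(s_i)(e+v)=a_ie+v_i+w_i,\qquad v_i\in\mathcal V_n,\qquad 0\ne w_i\perp H_n .
\]
Here $a_i\to1$ and $v_i\to v$. Passing to a subsequence, we may assume that $w_i/\|w_i\|$ converges to a unit vector $w\perp H_n$. Put
\[
U_i=(\I-a_i^{-1}v_i\otimes e)\,R(s_i)\,(\I+v\otimes e),\qquad \Phi_i=\I+(\|w_i\|-1)\,e\otimes e .
\]
Then $U_i\to\I$ and $U_ie=a_ie+w_i$. Consequently
\[
\Phi_iU_i\Phi_i^{-1}e=a_ie+\frac{w_i}{\|w_i\|}\to e+w .
\]
For $u\perp e$ we have $\Phi_iU_i\Phi_i^{-1}u=u+\Phi_i(U_iu-u)\to u$, since the $\Phi_i$ are bounded. By (b), $\I+w\otimes e\in\cS_n$. Thus $w\in\mathcal V_n$, a contradiction.

The claim shows that $H_n$ is invariant under $\mathcal M_{jk}$ for all $j,k\le n$.

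\medskip\noindent
\textbf{Step 3:} \emph{For every $v\in\X$ with $v\perp e$, both $\I+v\otimes e$ and $\I+e\otimes v$ belong to $\cS$.}

The span of $e$ and the vectors $Z_1\cdots Z_re$, with $Z_1,\dots,Z_r\in\mathcal M$, is dense in $\X$ by irreducibility. By Step 2, each vector $u$ in this span lies in $H_n$ for all large $n$. For $v=u-\langle u,e\rangle e$, this means that $(\I+v\otimes e)\Pi_n\in\cS$ for all large $n$. Letting $n\to\infty$, and then using density, we obtain the first assertion.

Step 2 used only (a) and (b). These remain true when $\cS_n$ and $R(t)$ are replaced by their adjoints. The adjoints of the operators in $\mathcal M$ also form an irreducible family. The same argument therefore gives $(\I+e\otimes v)\Pi_n\in\cS$ for a dense set of $v\perp e$ and all large $n$. The second assertion follows.

\medskip\noindent
\textbf{Step 4:} \emph{Proof of \textup{(i)}.}

Let $F\subset\X$ be a subspace with a finite orthonormal basis $u_1=e,u_2,\dots,u_r$. By Step 3, $\cS$ contains the group generated by the operators $\I+s\,u_i\otimes u_1$ and $\I+s\,u_1\otimes u_i$, where $i\ge2$ and $s\in\mathbb R$. Their commutators give the remaining elementary matrices, so this group is $SL(F)\oplus\I_{F^\perp}$. By Theorem \ref{diag}, $\cS$ also contains $\I+s\,e\otimes e$ for every real $s$. Hence it contains $GL(F)\oplus\I_{F^\perp}$, and its closure $\cL(F)\oplus\I_{F^\perp}$.

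Any bounded operator agrees with an operator of this form on a given finite set of vectors. Thus $\cS=\cL(\X)$, and $\cP_b\supset e^{b\A_0}\cL(\X)$ by Lemma \ref{calc}(iv). The operator $e^{b\A_0}$ has dense range because the semigroup is analytic. So $\cP_b=\cL(\X)$, which is (i) by Lemma \ref{calc}(i).
\end{proof}

\begin{rem}
Under either sufficient condition the proof gives $\cS=\cL(\X)$, so the conclusion also holds on every shorter interval. Statement (i) says that a single sequence of scalar impulses steers finitely many linearly independent states simultaneously, as near as we wish to arbitrary targets.
\end{rem}

\section{\textbf{Approximate controllability of semilinear systems}}

We return to \eqref{P}. As in \cite{GD}, the nonlinearity is dominated by an integrable function.
\begin{enumerate}
\item[(H3)] There is $\gamma\in L^1(J)$ such that $\|f(t,\phi)\|\le\gamma(t)$ for almost every $t$ and all $\phi$. For each choice of the instants, the map $x\mapsto f(\cdot,x_\cdot)$ is continuous from $\{x\in\mathcal{PC}(J;\X):x(0)=\psi(0)\}$ to $L^1(J;\X)$, where $x$ is extended by $\psi$.
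\end{enumerate}

\begin{thm}
Assume \textup{(H3)}. For every choice of the instants and of $d_k>-1$, system \eqref{P} has a mild solution.
\end{thm}

\begin{proof}
The operator $\cT$ is compact on $L^2(J;\X)$ by the Aubin--Lions lemma. For $u=\cT g$, the energy identity gives
\[
\|u\|_{\W_b}^2\le C\big(\|g\|_{L^2(J;\X)}+\|u\|_{L^2(J;\X)}\big)\|u\|_{L^2(J;\X)} .
\]
Hence $\cT:L^2(J;\X)\to\W_b$ is compact.

Let $\mathcal B=\{g\in L^1(J;\X):\|g(t)\|\le\gamma(t)\text{ a.e.}\}$, and let $\sigma$ be given by \eqref{gauge}. By truncation, $\sigma^{-1}\mathcal B$ lies within any prescribed $L^1$ distance of a bounded subset of $L^2(J;\X)$. So $\cT(\sigma^{-1}\mathcal B)$ is relatively compact in $\W_b$. Let $x^g$ be the solution of \eqref{mild} with $F=g+f_\psi$. Then
\[
x^g-x^0=\sigma\,(\I-\cT K_\sigma)^{-1}\cT(g/\sigma),
\]
and the inverse is bounded on $\W_b$ by Lemma \ref{wp}. Therefore $g\mapsto f(\cdot,x^g_\cdot)$ is a continuous map of the closed convex set $\mathcal B$ into itself, with relatively compact range. Schauder's theorem gives a fixed point.
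\end{proof}

\begin{thm}\label{semi}
Assume \textup{(H1)} and \textup{(H3)}. Let $h$ belong to the closure of $\cP_b\psi(0)$, and let $\epsilon>0$. Then there is a constant $C$ with the following property. For all large $m$ and $t_k=kb/(m+1)$, one can choose $|d_k|\le C/m$ so that every mild solution of \eqref{P} satisfies $\|x(b)-h\|<\epsilon$. The same accuracy is obtained without impulses by adding a term $p(t)x(t)$, with a suitable $p\in C_c^\infty(0,b)$, to the right-hand side of the equation.

In particular, if $\psi(0)\ne0$ and statement \textup{(i)} of Theorem \ref{main} holds, this applies to every $h\in\X$.
\end{thm}

\begin{proof}
Put $\xi=\psi(0)$ and $\tilde\gamma=\gamma+\|f_\psi(\cdot)\|$. Choose a profile $\sigma_0$ and $\kappa>0$ such that $\|\kappa Y_{\sigma_0}(b)\xi-h\|<\epsilon/2$. Let $C_0$ be the constant of Lemma \ref{wp}(i) for $\sigma_0$. Fix $L>0$ with
\[
\kappa C_0\big\|\tilde\gamma/(L\sigma_0)\big\|_{L^1}<\epsilon/4 .
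\]
Let $I_0\subset(0,\infty)$ be a compact interval containing $1$, $\kappa$ and the values of $L\sigma_0$.

Let $\sigma$ be any profile with values in $I_0$. Since $\M$ is bounded and $K_{L\sigma_0}=K_{\sigma_0}$, the Cauchy--Schwarz inequality gives
\[
\|K_\sigma-K_{\sigma_0}\|_{\cL(L^2(J;\V);L^2(J;\V^*))}\le C\|\sigma-L\sigma_0\|_{L^2}.
\]
Let $\|F(t)\|\le\tilde\gamma(t)$, and let $y$ solve $y'=\A_0y+K_\sigma y+F/\sigma$, $y(0)=\xi$. By Lemma \ref{wp}, $y$ is bounded in $\W_b$, uniformly in $\sigma$ and $F$. The difference $y-Y_{\sigma_0}(\cdot)\xi$ solves the equation of the profile $\sigma_0$, with zero initial value and source $(K_\sigma-K_{\sigma_0})y+F/\sigma$. Hence
\begin{equation}\label{robust}
\kappa\|y-Y_{\sigma_0}(\cdot)\xi\|_{\W_b}\le C\|\sigma-L\sigma_0\|_{L^2}+\kappa C_0\|\tilde\gamma/\sigma\|_{L^1}.
\end{equation}
By dominated convergence, there is $\delta>0$ such that the right-hand side is less than $\epsilon/2$ whenever $\|\sigma-L\sigma_0\|_{L^2}<\delta$. For such $\sigma$ we have $\|\kappa y(b)-h\|<\epsilon$ for every admissible $F$.

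Choose a smooth $\sigma_1:J\to I_0$ that equals $1$ near $0$ and $\kappa$ near $b$, with $\|\sigma_1-L\sigma_0\|_{L^2}<\delta$. With $t_0=0$, put
\[
d_k=\frac{\sigma_1(t_k)}{\sigma_1(t_{k-1})}-1=O(1/m).
\]
The profiles \eqref{gauge} converge uniformly to $\sigma_1$, and they satisfy $\sigma(b)=\kappa$ for large $m$. Since $x(b)=\kappa y(b)$, the first assertion follows. For the second, take $p=\sigma_1'/\sigma_1$ and write $x=\sigma_1y$.
\end{proof}

\begin{rem}
If $f=f_\psi=0$, then $L$ may be taken small instead of large. We have $\|x\|_{L^1(J;\V)}\le\|\sigma\|_{L^2}\|y\|_{L^2(J;\V)}$, and the last factor is bounded by \eqref{robust}. So the target can be approached along a trajectory that is arbitrarily small in $L^1(J;\V)$. In this sense the manoeuvre leaves almost no trace in the memory.
\end{rem}

\section{\textbf{Application}}\label{app}

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^2$ boundary. Consider \eqref{heat} with Dirichlet boundary conditions and the impulses $x(t_k^+,\zeta)=(1+d_k)x(t_k,\zeta)$. In Theorems \ref{hom} and \ref{inhom} we assume
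\[
c>0,\qquad q\in L^\infty(\Omega),\qquad k_1\in C^2(J),\qquad k_2\in C^1(J),\qquad k_2(0)>0 .
\]
With $\X=L^2(\Omega)$ and $\V=H_0^1(\Omega)$, we have
\[
\A_0=c\Delta-k_1(0)q,\qquad \M(t)=k_2(t)\Delta-k_1'(t)q,\qquad \Sm=-k_2(0)\Delta+k_1'(0)q .
\]
Hypothesis (H1) holds exactly when the lowest eigenvalue of $\Sm$ is positive. This eigenvalue is simple, so (H2) holds as well.

Let $\mu_1<\mu_2<\cdots$ be the distinct eigenvalues of $-\Delta$, with eigenprojections $Q_j$, and let $e_1>0$ be the normalized first eigenfunction. We state the results for the linear system \eqref{LP}. Theorem \ref{semi} carries the reachability assertions of the next two theorems over to \eqref{P}.

\begin{thm}\label{hom}
Let $q\equiv1$.
\begin{enumerate}
\item[(i)] If $k_1'(0)+\mu_1k_2(0)>0$, then the closure of the set of states reachable from $\xi$ at time $b$ is the closed linear span of $\{Q_j\xi:j\ge1\}$. For $\Omega=(0,\pi)$, this is all of $L^2(0,\pi)$ if and only if no sine coefficient of $\xi$ vanishes.
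\item[(ii)] If $k_1'(0)+\mu_1k_2(0)<0$ and $b$ is small enough, then $\langle\xi,e_1\rangle>0$ implies $\langle x(b),e_1\rangle>0$ for all impulses with $d_k>-1$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Here $P_j=Q_j$, and each propagator acts as a scalar on each eigenspace. This gives one inclusion. Since $e^{b\A_0}$ acts as a positive scalar on each eigenspace, Theorem \ref{diag} and Lemma \ref{calc}(iv) show that $\cP_b$ contains every finite sum $\sum h_jQ_j$. This gives the other inclusion.

(ii) The function $u=\langle y,e_1\rangle$ satisfies $u'=-(c\mu_1+k_1(0))u+\sigma^{-1}(k*(\sigma u))$, where $k=-k_1'-\mu_1k_2$. For small $b$, the kernel $k$ is positive on $J$. Picard iteration then shows that $u$ stays positive.
\end{proof}

An inhomogeneity can remove every restriction on the initial state.

\begin{thm}\label{inhom}
Suppose that the lowest eigenvalue of $\Sm$ is positive and that $ck_1'(0)\ne k_1(0)k_2(0)$. Then the following are equivalent:
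\begin{itemize}
\item the system is approximately controllable at time $b$ from every nonzero state;
\item its propagators are strongly dense in $\cL(L^2(\Omega))$;
\item the family formed by $e^{t\Delta}$, $t>0$, and multiplication by $q$ is irreducible.
\end{itemize}
Moreover:
\begin{enumerate}
\item[(i)] Let $\Omega=(0,\pi)$ and $q_n=\int_0^\pi q(\zeta)\cos n\zeta\dd\zeta$. The family is irreducible if and only if the set $\{n\ge1:q_n\ne0\}$ is nonempty and has greatest common divisor $1$.
\item[(ii)] In any dimension, let $\mathcal O\subset\Omega$ be open and nonempty. The family is irreducible for $q=1+\chi$, for all $\chi$ in a dense $G_\delta$ subset of $C_0(\mathcal O)$, extended by zero.
\end{enumerate}
\end{thm}

\begin{proof}
We have
\[
\A_0=-\frac{c}{k_2(0)}\,\Sm+\Big(\frac{ck_1'(0)}{k_2(0)}-k_1(0)\Big)q,
\]
and the last coefficient is nonzero. A closed subspace invariant under all $P_j$ and $P_j\A_0P_k$ is therefore invariant under all $P_jqP_k$, hence under $q$. It is also invariant under $e^{-t\Sm}$, and so under $e^{t\Delta}$ by Trotter's formula. Thus irreducibility of $\{e^{t\Delta},q\}$ implies statement (iv) of Theorem \ref{main}.

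Conversely, let $H$ be a closed subspace invariant under $e^{t\Delta}$ and $q$. These operators are self-adjoint, so the orthogonal projection onto $H$ commutes with them. It therefore acts boundedly on $\V$ and $\V^*$ and commutes with $\A_0$ and $\M(t)$. By uniqueness, it commutes with $\R(t)$. Theorem \ref{main} now gives the three equivalences.

\smallskip
(i) Let $e_j=\sqrt{2/\pi}\,\sin j\zeta$. The spectrum is simple, so a closed subspace invariant under $e^{t\Delta}$ is spanned by $\{e_j:j\in\mathcal I\}$ for some $\mathcal I\subset\{1,2,\dots\}$. Since $\pi\langle qe_j,e_k\rangle=q_{|j-k|}-q_{j+k}$, this subspace is invariant under $q$ exactly when
\begin{equation}\label{fourier}
q_{|j-k|}=q_{j+k}\qquad\text{for all }j\in\mathcal I,\ k\notin\mathcal I .
\end{equation}
If some integer $r\ge2$ divides every $n\ge1$ with $q_n\ne0$, then the set of multiples of $r$ satisfies \eqref{fourier}.

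Suppose instead that the greatest common divisor is $1$, and let $\mathcal I$ satisfy \eqref{fourier}. If $q_n\ne0$, then $q_{2j+n}\ne q_n$ for large $j$, by the Riemann--Lebesgue lemma. So, for large $j$, we have $j\in\mathcal I$ if and only if $j+n\in\mathcal I$. The indicator of $\mathcal I$ thus has eventual periods with greatest common divisor $1$, and it is eventually constant. Passing to the complement if necessary, we may assume that $\mathcal I$ is finite. If it had a largest element $j$, then \eqref{fourier} would give $q_n=q_{n+2j}$ for all $n\ge1$. This forces $q_n=0$ for all $n\ge1$, a contradiction. Hence $\mathcal I$ is empty.

\smallskip
(ii) Let $\phi_1,\dots,\phi_n$ be a basis of $Q_j\X$, and put
\[
\delta_j(\chi)=\det\big[\langle\chi^ie_1,\phi_l\rangle\big]_{i,l=1}^n .
\]
This is a continuous polynomial on $C_0(\mathcal O)$. We check that it is not identically zero. The $\phi_l$ are analytic in $\Omega$, hence linearly independent on $\mathcal O$. So there are points $\zeta_1,\dots,\zeta_n\in\mathcal O$ with $\det[\phi_l(\zeta_r)]\ne0$. For $\chi_\rho=\sum_{r=1}^nr\,\mathbf 1_{B(\zeta_r,\rho)}$,
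\[
\lim_{\rho\to0}|B(0,\rho)|^{-n}\delta_j(\chi_\rho)=\det[r^i]\cdot\prod_{r=1}^ne_1(\zeta_r)\cdot\det[\phi_l(\zeta_r)]\ne0 .
\]
Approximating $\chi_\rho$ boundedly and almost everywhere by elements of $C_0(\mathcal O)$, we find that $\delta_j\not\equiv0$. By Baire's theorem, the set of $\chi$ with $\delta_j(\chi)\ne0$ for all $j$ is a dense $G_\delta$.

Fix such a $\chi$, and let $H$ be a closed invariant subspace. Then $H^\perp$ is invariant too. Since $\mu_1$ is simple, one of the two contains $e_1$. That one contains every $Q_j\chi^ie_1$, hence every eigenspace, so it equals $\X$.
\end{proof}

For example, take $\Omega=(0,\pi)$, $c=1$, $k_1(t)=e^{-t}/4$, $k_2(t)=e^{-t}$ and $q=1+\cos\zeta$. Then $\Sm\ge1/2$ and $q_1\ne0$, so Theorem \ref{inhom} applies. In any time $b>0$, positive scalar impulses take any nonzero temperature arbitrarily near any target in $L^2(0,\pi)$, whatever the signs of the two.

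The example in \cite{GD} has $\mathrm G(t)=t^\gamma e^{-\kappa t}\I$ and $\mathrm N(t)=e^{-\mu t}\I$, with $0<\gamma<1$, and it does not satisfy (H1). Its linear part in $L^2(0,\pi)$ is covered by the next result, in which impulses may also reverse the sign of the state.

\begin{thm}
Let $\A_0=c\Delta-c_0\I$ with $c>0$ and $c_0\in\mathbb R$. Let $\M(t)=a_0(t)\I+a_1(t)\Delta$ with $a_0\in L^1(J)$ and $a_1\in C(J)$. Assume either that $a_1(0)\ne0$, or that $a_1\equiv0$ and $a_0$ is not zero almost everywhere. If all real $d_k\ne-1$ are allowed in \eqref{LP}, then the closure of the set of states reachable from $\xi$ at time $b$ is the closed linear span of $\{Q_j\xi:j\ge1\}$.
\end{thm}

\begin{proof}
Each propagator acts as a scalar on each eigenspace, which gives one inclusion.

The convex hull of $\{(1/s,s):s\ne0\}$ is the whole plane. By rapid switching, every pair $(\alpha,\beta)$ of real step functions is therefore a weak$^*$ limit of pairs $(1/\sigma_i,\sigma_i)$, where the $\sigma_i$ are nonvanishing step functions. As in Lemma \ref{calc}(i), the closure of the reachable set contains $\kappa Y_{\alpha,\beta}(b)\xi$ for all real $\kappa$.

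Take $\beta$ with compact support in $(0,b)$ and $\alpha=\eta^{-1}\mathbf 1_{(b-\eta,b)}$. The function $\M*(\beta e^{\cdot\A_0}\xi)$ is continuous with values in $\X$. So, as $\eta\to0$,
\[
Y_{\alpha,\beta}(b)\xi\to e^{b\A_0}\xi+\int_0^b\beta(s)\M(b-s)e^{s\A_0}\xi\dd s .
\]
Hence the closure of the reachable set contains the linear space spanned by $e^{b\A_0}\xi$ and these integrals.

Let $\varphi$ be orthogonal to this space, and put $v(s)=\langle e^{cs\Delta}\xi,\varphi\rangle$. Then
\[
v(b)=0,\qquad c\,a_0(b-s)v(s)+a_1(b-s)v'(s)=0\quad\text{for almost every }s\in(0,b).
\]
If $a_1(0)\ne0$, uniqueness for this differential equation gives $v=0$ near $b$. In the other case, $v$ vanishes on a set of positive measure. Since $v$ is analytic on $(0,\infty)$, it vanishes identically in both cases. Therefore $\langle Q_j\xi,\varphi\rangle=0$ for all $j$, which gives the other inclusion.
\end{proof}

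\section{\textbf{Concluding remarks and future scope}}

A scalar impulse rescales the present state but not the stored past. We have shown that, under (H1) and (H2), this is enough to control a neutral parabolic equation. For analytic kernels, the only obstruction is an invariant subspace of the resolvent family.

Our results are qualitative. Each impulse can be small, but the accumulated factor $\sigma$ may range over many orders of magnitude, and we have not estimated it or the number of impulses. Other questions left open are the extension to the Banach setting of \cite{GD}, the removal of (H2), the borderline case $k_1'(0)+\mu_1k_2(0)=0$, and the use of positive multipliers when $\mathrm G'$ is singular at zero.

\end{document}
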